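# Necessary and Sufficient Conditions for the Convergence of Adaptive Advantage Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive advantage learning (AL) multiplies the advantage term, of strength $\alpha$, by a gate $f$ that depends on the current action gap. Its state values always converge, but for its Q values only a sufficient slope condition has been available. We replace that condition by an exact criterion. On a given Markov decision process (MDP), a Q value converges from every initialization if and only if an explicit scalar map has no cycle of length two. A continuous or nonincreasing gate gives convergence on all MDPs if and only if $x+\alpha xf(x)$ is strictly increasing, and the same is true for persistent AL. The sigmoid gate of Occam's Razor-based AL (ORAL), with threshold $\beta$ and temperature $\eta$, gives convergence on all MDPs exactly when $(1-\beta)/\eta\le 2+4/\alpha-\ln(1+\alpha)$. Beyond this threshold, we determine exactly which action gaps fail to converge and how much averaging restores convergence.**

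***Index Terms*—Action gap, advantage learning (AL), convergence, interval maps, reinforcement learning.**

## I. Introduction

Advantage learning (AL) subtracts a multiple of the current action gap from the Bellman target. This keeps the optimal actions optimal and separates them further from the others [2], [3]. The ORAL method of Zhang et al. [1] weakens the subtraction, through a gate, once the gap is large.

A gate can make the gap oscillate. The gap grows until the gate closes and then shrinks until the gate reopens. The main convergence theorem of [1] gives a slope condition intended to exclude this. It leaves open whether the condition is needed, what happens on a particular MDP when it fails, and whether the persistent version of ORAL converges. This article addresses these questions for exact iteration on finite MDPs.

First, we characterize convergence on a given MDP, separately for each state–action pair (Theorem 1). We also prove that the persistent operator converges whenever the plain one does.

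Second, we characterize the continuous or nonincreasing gates that give convergence on every MDP (Theorem 2). The sufficiency of this criterion holds for completely arbitrary gates.

Finally, we solve the sigmoid case explicitly (Theorem 3 and Corollary 1). Of the twelve candidate parameter settings in [1], exactly two converge on every MDP. All twelve do so if each update is averaged with the previous iterate.

*Difference from the earlier theorem:* Our results improve [1, Th. 3] in three respects.

1) The conditions are necessary as well as sufficient, and they cover MDPs on which the slope condition fails.
2) Differentiability and the upper half of the slope condition are removed. The lower half needs a correction in its equality case.
3) We do not assume that the state values become optimal after finitely many iterations.

Section II reviews related work and Section III fixes notation. Section IV introduces the scalar map, and Section V states the results. Section VI evaluates them at published parameters, and Section VII concludes. The proofs are in the appendices.

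## II. Related Work

One line of work concerns gap-increasing operators. Bellemare et al. [2] proved convergence of the state values for a broad family of operators, and noted that suboptimal Q values need not converge. Lu et al. [4] extended the family to random coefficients. Kozuno et al. [3] found the limit of the Q values for a constant gate, building on the analysis of dynamic policy programming [5]. Our Lemma 1 adapts their weighted sums. The clipping gate was introduced in [6], and [1, Th. 2] treats thresholds for which it is eventually always open or always closed. Iwaki [7] studied bounded nondecreasing transformations of soft advantages, obtaining a sufficient condition for convergence of the state values and asymptotic bounds on the action values.

A second line concerns interval maps. Coppel [8] proved that all orbits of a continuous self-map of a compact interval converge exactly when it has no 2-cycle. Our Lemma 3 extends this to orbits with summable errors and a time-varying cap. Its uncapped case can also be derived from the chain recurrence results of [9] and [10]. The use of a negative Schwarzian derivative to pass from local to global stability is due to Allwright [11] and Singer [12]. Pulling back a null set of initial points is a standard argument for avoidance of unstable equilibria [13].

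To our knowledge, no necessary and sufficient condition for convergence of the Q values under general gates has been given before.

## III. Background

### A. Definition

An MDP has finite state and action sets, transition kernel $P$, reward $r$, and discount $\gamma\in(0,1)$. For a Q-function, write

$$V(s)=\max_aQ(s,a),\qquad G(s,a)=V(s)-Q(s,a),\qquad \mathcal TQ=r+\gamma PV.$$

Let $Q^*$ be the fixed point of $\mathcal T$, with state values $V^*$, and put $\Delta(s,a)=V^*(s)-Q^*(s,a)$. A pair is *optimal* if $\Delta(s,a)=0$ and *suboptimal* otherwise. The transition matrix of a deterministic policy $\pi$ is $P^\pi$.

Fix $\alpha\in(0,1)$. A *gate* is a function $f:[0,\infty)\times\mathbb R\to[0,1]$. It defines the operator

$$\mathcal T_fQ(s,a)=\mathcal TQ(s,a)-\alpha\,G(s,a)\,f\big(G(s,a),V(s)\big).\tag{1}$$

The gate is *gap-only* if $f(x,v)=f(x)$. With $Q_l=\min r/(1-\gamma)$, $\beta\in(0,1)$ and $\eta>0$, the ORAL-Sigmoid gate of [1] is

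$$f(x,v)=\left[1+\exp\left(\frac{x}{\eta(v-Q_l)}-b\right)\right]^{-1},\qquad b=\frac{1-\beta}{\eta}.\tag{2}$$

At $v=Q_l$, we give it any fixed value in $[0,1]$.

We write $Q_k,V_k,G_k$ for the iterates of an operator. The operator is *convergent on an MDP* if $Q_k$ converges for every $Q_0$.

### B. Properties

The iterates of (1) satisfy

$$\mathcal TQ_k-\alpha G_k\le Q_{k+1}\le\mathcal TQ_k,\tag{3}$$

so $V_k\to V^*$ by [2, Th. 1]. For a differentiable gate, [1, Th. 3] asserts convergence of the gaps under the condition

$$\big|(xf(x))'\big|\le 1/\alpha.\tag{4}$$

We read (4) as holding at all gaps, which is how its proof uses it. That proof also assumes $V_K=V^*$ for some finite $K$ [1, eq. (38)]. This generally fails even with one state and one action, where $V_k-V^*=\gamma^k(V_0-V^*)$.

## IV. Methods

### A. Motivation

*1) The gap map:* For each pair, define

$$h_{s,a}(x)=\Delta(s,a)+\alpha xf\big(x,V^*(s)\big),\qquad x\ge0.\tag{5}$$

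This map also appears in [1, eq. (43)]. A *2-cycle* of a map $h$ is a pair $x<y$ with $h(x)=y$ and $h(y)=x$.

Suppose that $Q_0(s,a)\le V^*(s)$ for all pairs, with equality at optimal pairs. Induction in (1) then gives

$$V_k=V^*,\qquad G_{k+1}(s,a)=h_{s,a}\big(G_k(s,a)\big).\tag{6}$$

Thus every orbit of the gap map of a suboptimal pair occurs for some $Q_0$, and a 2-cycle prevents convergence. The task is to show that nothing else prevents it, even though (6) is only approximate for general $Q_0$.

*2) A toy example:* For $0<d\le L$, let $\mathcal M(L,d)$ have states $s,s',o$ and actions $1,2$.

- The state $o$ is absorbing, with reward $0$.
- At $s'$, both actions lead to $o$, with rewards $(L-d)/\gamma$ and $0$, respectively.
- At $s$, action 1 leads to $o$ with reward $L$, and action 2 leads to $s'$ with reward $0$.

Then $Q_l=0$, $V^*(s)=L$ and $\Delta(s,2)=d$. These MDPs supply our counterexamples, for every $\gamma$.

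### B. Regular Gates

A gate is *regular* on an MDP if two conditions hold at each suboptimal pair $(s,a)$.

1) The function $x\mapsto f(x,V^*(s))$ is continuous on $(0,\infty)$.
2) As $v\to V^*(s)$, we have $f(x,v)-f(x,V^*(s))=O(|v-V^*(s)|)$, uniformly for $x$ in compact subsets of $(0,\infty)$.

The map $h_{s,a}$ is then continuous on $[0,\infty)$. Every continuous gap-only gate is regular. So is (2), because $V^*(s)-Q_l\ge\Delta(s,a)>0$.

Theorem 1 below holds, with the same proof, when the gate depends on the pair. It therefore also covers the convention of [1] in which a function satisfying (4) is evaluated at $V^*-Q_k$.

### C. Extensions to Other AL-Based Operators

The persistent operator of [1], [2] is

$$\mathcal T_f^{\rm P}Q(s,a)=\max\Big\{\mathcal T_fQ(s,a),\ r(s,a)+\gamma\sum_{s'}P(s'|s,a)Q(s',a)\Big\}.$$

Its iterates also satisfy (3), but its gaps at different states remain coupled in the limit. On $\mathcal M(L,d)$, start it from $Q^*$ with the entry $(s,2)$ replaced by $L-x_0$, where $x_0\ge0$. All other entries stay fixed, and $x_k=G_k(s,2)$ obeys

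$$x_{k+1}=\min\{h_{s,2}(x_k),L\}.\tag{7}$$

We also consider the averaged operator $\mathcal T_{f,\lambda}Q=(1-\lambda)Q+\lambda\mathcal T_fQ$, with $\lambda\in(0,1]$. It has the same fixed points as $\mathcal T_f$.

## V. Theoretical Analysis

### A. Optimality Preserving at a Geometric Rate

Put $B_k=\sum_{j=0}^k\alpha^{k-j}\gamma^j$, so that $B_k\le(k+1)\max\{\alpha,\gamma\}^k$.

*Lemma 1:* Let $(Q_k)$ satisfy (3), and let $D=\|Q_0-Q^*\|_\infty$. Then $\|V_k-V^*\|_\infty\le2DB_k$. Moreover, $|Q_k(s,a)-V^*(s)|\le2DB_k$ at every optimal pair.

Only suboptimal pairs can therefore fail to converge. Their gaps follow (5) up to summable errors.

*Lemma 2:* Let $f$ be regular or gap-only, and iterate $\mathcal T_f$ or $\mathcal T_f^{\rm P}$ from any $Q_0$. At a suboptimal pair, $x_k=G_k(s,a)$ is bounded and satisfies

$$x_{k+1}=\min\{h(x_k),c_k\}+\varepsilon_k,\tag{8}$$

with $h=h_{s,a}$ and $\varepsilon_k=O(B_k)$. For $\mathcal T_f$, the cap is $c_k=+\infty$. For $\mathcal T_f^{\rm P}$, it is

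$$c_k=\Delta(s,a)+\gamma\sum_{s'}P(s'|s,a)G_k(s',a).$$

### B. Convergence Analysis

The next lemma takes the place of a contraction argument. Without a 2-cycle, the sequence cannot oscillate more than its cap does.

*Lemma 3:* Let $h:[0,\infty)\to[0,\infty)$ be continuous with no 2-cycle. Let a bounded sequence $x_k\ge0$ satisfy (8), with $c_k\in[0,+\infty]$ and $\sum_k|\varepsilon_k|<\infty$. Then either $x_k$ converges, or

$$\liminf c_k\le\liminf x_k<\limsup x_k\le\limsup c_k.$$

***Theorem 1 (a given MDP):*** Fix an MDP and a regular gate.

1) Under $\mathcal T_f$, the sequence $Q_k(s,a)$ converges for every $Q_0$ if and only if $h_{s,a}$ has no 2-cycle. In that case, the limiting gap is a fixed point of $h_{s,a}$.
2) If $\mathcal T_f$ is convergent on this MDP, then so is $\mathcal T_f^{\rm P}$.

***Theorem 2 (all MDPs):*** Let $f$ be a gap-only gate, and put $\psi(x)=x+\alpha xf(x)$ for $x\ge0$.

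1) If $\psi$ is strictly increasing, then $\mathcal T_f$ is convergent on every MDP. The gate need not be continuous.
2) If $f$ is continuous or nonincreasing, the following are equivalent:
   - $\psi$ is strictly increasing;
   - $\mathcal T_f$ is convergent on every MDP;
   - $\mathcal T_f^{\rm P}$ is convergent on every MDP.

*Remark 1:* Condition (4) says that $0\le\psi'\le2$. Theorem 2 removes the upper bound. It also shows that the lower bound is necessary and that flat pieces of $\psi$ must be excluded.

Flat pieces do occur under (4). Let $\phi$ be the convolution of $\min\{\alpha x,\max\{1-x,0\}\}$ with a sufficiently narrow, even, smooth, compactly supported probability density. Then $f(x)=\phi(x)/(\alpha x)$, with $f(0)=1$, is a smooth gate satisfying (4). However, $\psi$ is constant on an interval, so $\mathcal T_f$ fails to converge on some MDP. The equality case of [1, Th. 3] therefore needs this correction.

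### C. The Sigmoid Gate

Define

$$b_*(\alpha)=2+\frac4\alpha-\ln(1+\alpha),\qquad w(u)=\frac{u}{1+e^{u-b}},$$

$$F(u)=e^{u-b}+(1+\alpha)e^{b-u}+2+\alpha-\alpha u.$$

If $b>b_*(\alpha)$, then $F$ has exactly two zeros $u_-<u_+$ (Appendix E), and we set

$$J=\big(u_--\alpha w(u_-),\ u_+-\alpha w(u_+)\big).$$

If $b\le b_*(\alpha)$, we set $J=\emptyset$.

***Theorem 3 (exact instability window):*** Iterate $\mathcal T_f$ with the gate (2). For a suboptimal pair, put $L=V^*(s)-Q_l$ and $\delta=\Delta(s,a)/(\eta L)$. Let $z$ be the unique positive solution of $z=\delta+\alpha w(z)$.

1) If $\delta\notin J$, then $Q_k(s,a)\to V^*(s)-\eta Lz$ for every $Q_0$, and
$$\limsup_{k\to\infty}\big|Q_k(s,a)-V^*(s)+\eta Lz\big|^{1/k}\le\max\{\alpha,\gamma,\alpha|w'(z)|\}.$$
The right-hand side is less than $1$ unless $F(z)=0$.
2) If $\delta\in J$, then $Q_k(s,a)$ fails to converge for Lebesgue-almost every $Q_0$ in a neighborhood of $Q^*$. If $P^\pi$ is invertible for every deterministic $\pi$, it fails for almost every $Q_0$ in the whole space.

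***Corollary 1 (sharp thresholds):*** Consider the gate (2).

1) The operator $\mathcal T_{f,\lambda}$ is convergent on every MDP if and only if $b\le b_*\big(\lambda\alpha/(2-\lambda)\big)$. In particular, ORAL-Sigmoid is convergent on every MDP if and only if
$$\frac{1-\beta}{\eta}\le2+\frac4\alpha-\ln(1+\alpha).\tag{9}$$
2) Condition (9) also makes $\mathcal T_f^{\rm P}$ convergent on every MDP. It is necessary for this whenever $\beta/\eta\ge\ln(1+\alpha)$.

## VI. Numerical Consequences

The experiments of [1] use $\alpha=0.9$, for which $b_*(\alpha)\approx5.803$. Their candidate parameters give the following values of $b$.

| | $1/\eta=20$ | $1/\eta=25$ | $1/\eta=30$ |
|---|---|---|---|
| $\beta=0.5$ | 10 | 12.5 | 15 |
| $\beta=0.6$ | 8 | 10 | 12 |
| $\beta=0.7$ | 6 | 7.5 | 9 |
| $\beta=0.8$ | **4** | **5** | 6 |

By Corollary 1, only the two bold settings converge on every MDP, with or without persistence. For $\mathcal T_{f,1/2}$, the threshold rises to $b_*(0.3)\approx15.07$, so all twelve settings converge on every MDP.

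At $b=15$, the window of Theorem 3 is approximately $0.12<\Delta/L<0.55$. Inside it, the behavior can be more complicated than alternation between two values.

*Proposition 1:* Take ORAL-Sigmoid with $\alpha=0.9$, $\beta=0.5$ and $\eta=1/30$, and any suboptimal pair with $\Delta(s,a)/L=1/5$. For every positive integer $n\ne3$, some $Q_0$ makes $Q_k(s,a)$ periodic with least period $n$.

These oscillations affect only suboptimal Q values. The state values still converge, and the greedy policy is eventually optimal.

## VII. Conclusion

For regular gates, a 2-cycle of the gap map is the only obstruction to convergence of adaptive AL. This gives exact criteria both on a given MDP and over all MDPs, together with closed-form thresholds for ORAL-Sigmoid.

The results concern exact, synchronous, tabular updates. Sampling, function approximation and the Munchausen variants of [1] are not covered, because their iterates need not satisfy (3).

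## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Put $e_k=V^*-V_k$. The upper bound in (3) gives $Q_k\le Q^*+\gamma^kD$ by induction, so $e_k\ge-\gamma^kD$.

Fix a deterministic optimal policy $\pi$, and put $y_k(s)=V^*(s)-Q_k(s,\pi(s))$. Then $y_k\ge e_k$ and $y_0\le D$. The lower bound in (3) gives

$$y_{k+1}\le\gamma P^\pi e_k+\alpha(y_k-e_k).$$

Set $E_{-1}=0$ and $E_k=e_k+\alpha E_{k-1}$. Unrolling the last inequality yields

$$E_k\le y_k+\alpha E_{k-1}\le\alpha^kD+\gamma P^\pi E_{k-1}.$$

Since $B_0=1$ and $B_k=\alpha^k+\gamma B_{k-1}$, induction gives $E_k\le y_k+\alpha E_{k-1}\le DB_k$. Also,

$$-\alpha E_{k-1}\le D\sum_{j<k}\alpha^{k-j}\gamma^j\le DB_k.$$

Hence $-\gamma^kD\le e_k\le y_k\le2DB_k$. Every optimal pair belongs to some such $\pi$, so both claims follow. ∎

*Proof of Lemma 2:* We have $\mathcal TQ_k=Q^*-\gamma Pe_k$. For either operator, it follows that

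$$x_{k+1}=\min\big\{\Delta(s,a)+\alpha x_kf(x_k,V_k(s)),\,c_k\big\}+\xi_k,$$

where $\xi_k=\gamma(Pe_k)(s,a)-e_{k+1}(s)$. Lemma 1 and $B_{k+1}\le2B_k$ give $|\xi_k|\le6DB_k$. Since $c_k\ge\Delta(s,a)$,

$$\Delta(s,a)+\xi_k\le x_{k+1}\le\Delta(s,a)+\alpha x_k+\xi_k.\tag{10}$$

Thus $x_k$ eventually lies in a compact subset of $(0,\infty)$. For a regular gate, replacing $V_k(s)$ by $V^*(s)$ changes the minimum by $O(B_k)$. For a gap-only gate, it changes nothing. ∎

## Appendix B: Proof of Lemma 3

Call $p<q$ a *crossing pair* if $h(p)\ge q$ and $h(q)\le p$.

*Step 1: A crossing pair forces a 2-cycle.* This fact is classical, and we include a proof. Choose $y\in[p,q)$ with $h(y)=q$. Then $h(y)>y$ and $h^2(y)\le y$, where $h^2=h\circ h$.

If $h$ has no fixed point in $[0,y]$, put $t=0$. Otherwise, let $z<y$ be its largest fixed point there. Since $h(z)<y<h(y)$, we may choose $t\in(z,y)$ with $h(t)=y$.

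In both cases, $h^2(t)\ge t$ and $h$ has no fixed point in $[t,y]$. The intermediate value theorem gives a fixed point of $h^2$ in $[t,y]$, and this point belongs to a 2-cycle. Under the hypothesis of the lemma, there is therefore no crossing pair.

*Step 2: Consequences of oscillation.* Suppose that $m=\liminf x_k<M=\limsup x_k$. The bound $M\le\limsup c_k$ is immediate from (8). Assume, for a contradiction, that

$$\ell:=\min\{M,\liminf c_k\}>m.$$

We claim the following.

(a) For each $p\in[m,\ell)$, some $q\in[p,M]$ satisfies $h(q)\le p$.

(b) For each $q\in(m,M]$, some cluster point $p\in[m,q]$ of $(x_k)$ satisfies $h(p)\ge q$.

For (a), take $t\in(p,\ell)$. Infinitely many $k$ satisfy $x_{k+1}\le t<x_k$. For large such $k$, the minimum in (8) equals $h(x_k)$, because $\liminf c_k>t$. A cluster point of these $x_k$ lies in $[t,M]$ and has $h$-value at most $t$. Now let $t\downarrow p$ and use compactness.

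For (b), take $t\in(m,q)$. Infinitely many $k$ satisfy $x_k\le t<x_{k+1}\le h(x_k)+\varepsilon_k$. So some cluster point in $[m,t]$ has $h$-value at least $t$. Let $t\uparrow q$ and use compactness of the cluster set.

*Step 3: We have $h(p)\le p$ on $[m,\ell)$.* Otherwise, choose $p_0\in[m,\ell)$ with $h(p_0)>p_0$. We construct two sequences.

Suppose that $p_n\in[m,\ell)$ and $h(p_n)>p_n$. By (a), there is $q_n\in[p_n,M]$ with $h(q_n)\le p_n$, and necessarily $q_n>p_n$. By (b), there is $p_{n+1}\in[m,q_n]$ with $h(p_{n+1})\ge q_n$, and necessarily $p_{n+1}<q_n$. Since $(p_{n+1},q_n)$ is not a crossing pair,

$$p_{n+1}<h(q_n)\le p_n.$$

Thus $p_{n+1}\in[m,\ell)$ and $h(p_{n+1})>p_{n+1}$, so the construction continues. Since $(p_{n+1},q_{n+1})$ is not a crossing pair either,

$$q_n\le h(p_{n+1})<q_{n+1}.$$

Hence $p_n\downarrow p$ and $q_n\uparrow q$ for some $p<q$ in $[m,M]$. By continuity, $h(p)\ge q$ and $h(q)\le p$. This contradicts Step 1.

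*Step 4: Trapping.* For $q\in(m,\ell)$, the point $p$ given by (b) satisfies $q\le h(p)\le p\le q$. Thus every point of $(m,\ell)$ is both a fixed point of $h$ and a cluster point of $(x_k)$.

Put $t=(m+\ell)/2$ and $\rho=(\ell-m)/4$. Choose $K$ such that $c_k>t+\rho$ for all $k\ge K$ and

$$|x_K-t|+\sum_{k\ge K}|\varepsilon_k|<\rho.$$

By induction, $|x_k-t|<\rho$ and $x_{k+1}=x_k+\varepsilon_k$ for all $k\ge K$. This contradicts $\liminf x_k=m$. ∎

## Appendix C: Proof of Theorem 1

1\) At an optimal pair, $h_{s,a}(x)\le\alpha x$. There is then no 2-cycle, and the gap tends to the fixed point $0$ by Lemma 1.

At a suboptimal pair, a 2-cycle gives a nonconvergent sequence by (6). If there is no 2-cycle, Lemmas 2 and 3 apply with $c_k=+\infty$. Boundedness excludes the second alternative of Lemma 3, so the gap converges. Its limit is a fixed point by (8). Since $V_k\to V^*$, the sequence $Q_k(s,a)$ converges.

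2\) By part 1, none of the maps $h_{s,a}$ has a 2-cycle. For the iterates of $\mathcal T_f^{\rm P}$, define

$$\omega(s,a)=\limsup G_k(s,a)-\liminf G_k(s,a).$$

This is zero at optimal pairs by Lemma 1, and finite at the others by Lemma 2. At a suboptimal pair, either alternative of Lemma 3 gives

$$\omega(s,a)\le\limsup c_k-\liminf c_k\le\gamma\max_{s'}\omega(s',a).$$

Thus $\max\omega\le\gamma\max\omega$, and $\omega=0$. ∎

## Appendix D: Proof of Theorem 2

1\) We use the descent argument familiar from gradient methods. Fix a suboptimal pair and write $d=\Delta(s,a)$. By Lemma 2, its gaps are bounded and satisfy

$$x_{k+1}+x_k=d+\psi(x_k)+\varepsilon_k,\qquad\sum_k|\varepsilon_k|<\infty.$$

The function $W(x)=x^2-dx-\int_0^x\psi$ is continuous, and

$$W(x_{k+1})-W(x_k)=\varepsilon_k(x_{k+1}-x_k)-I_k,\qquad I_k=\int_{x_k}^{x_{k+1}}\big(\psi(t)-\psi(x_k)\big)\,\mathrm dt\ge0.$$

Since $W(x_k)$ is bounded, $\sum_kI_k<\infty$ and $W(x_k)$ converges.

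We claim that $x_{k+1}-x_k\to0$. Otherwise, $(x_k,x_{k+1})\to(x,y)$ along a subsequence, with $x\ne y$. If $x<y$, choose $x<t_1<t_2<t_3<y$. Along the subsequence, eventually

$$I_k\ge(t_3-t_2)\big(\psi(t_2)-\psi(t_1)\big)>0,$$

which is impossible. The case $y<x$ is symmetric.

The cluster set is therefore an interval $[m,M]$, and $W$ is constant on it. Suppose that $m<M$. Taking one-sided derivatives of $W$ shows that both one-sided limits of $\psi$ at $x\in(m,M)$ equal $2x-d$. By monotonicity, $\psi(x)=2x-d$, that is, $h_{s,a}(x)=x$.

Every point of $(m,M)$ is now both fixed and a cluster point. The trapping argument in Step 4 of Appendix B, with $\ell=M$, needs no continuity from here on and gives a contradiction. Hence $m=M$, and Lemma 1 completes the proof.

2\) If $f$ is nonincreasing, then

$$\psi(t')-\psi(t)\le2(t'-t)\qquad(0\le t<t').\tag{11}$$

Suppose first that $\psi$ is strictly increasing. Then $f$ is continuous on $(0,\infty)$, either by assumption or by (11), so it is regular. Part 1 and Theorem 1 give convergence of both operators.

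Conversely, suppose that $\psi(x_1)\ge\psi(y)$ for some $x_1<y$. Put

$$x=\inf\{t\ge0:\psi(t)\ge\psi(y)\}.$$

Since $t\le\psi(t)\le2t$, we have $0<x\le x_1$. Continuity, or (11) applied on both sides of $x$, gives $\psi(x)=\psi(y)$.

Set $d=y-\alpha xf(x)\in(0,y]$. On $\mathcal M(y,d)$, we have $h_{s,2}(x)=y$ and

$$h_{s,2}(y)=d+\psi(y)-y=d+\psi(x)-y=x.$$

By (6) and (7), both operators have a gap sequence that alternates between $x$ and $y$. ∎

## Appendix E: Proof of Theorem 3

In the variable $u=x/(\eta L)$, the gap map is $H(u)=\delta+\alpha w(u)$. Put $p=1/(1+e^{u-b})$, $q=p(1-p)$ and $t=1-2p$. Then $p'=-q$, $q'=-qt$ and $t'=2q=(1-t^2)/2$. Hence

$$w'=p\big(1-u(1-p)\big),\qquad w''=q(ut-2),\qquad w'''=q\Big(3t+\frac u2(1-3t^2)\Big).$$

*Step 1: The fixed point.* On $[0,\infty)$, the function $u(1-p)$ increases strictly from $0$ to $\infty$. So $w$ has a single critical point $u_c>0$ on $\mathbb R$, with $w'>0$ to its left and $w'<0$ to its right.

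Also, $w'<1$ on $[0,\infty)$. Thus $u-\alpha w(u)$ is an increasing bijection of $[0,\infty)$, the fixed point $z$ is unique, and $H(u)-u$ is strictly decreasing. Direct substitution gives

$$1+\alpha w'(u)=qF(u).\tag{12}$$

The function $F$ is strictly convex, is positive for $u\le0$, and tends to $\infty$ as $u\to\infty$. Its derivative vanishes at $u=b+\ln(1+\alpha)$, so

$$\min F=F\big(b+\ln(1+\alpha)\big)=\alpha\big(b_*(\alpha)-b\big).\tag{13}$$

This justifies the definition of $u_\pm$. It also shows that $H'(z)<-1$ exactly when $\delta\in J$.

*Step 2: The Schwarzian derivative.* The formulas above give

$$2w'w'''-3(w'')^2=-q^2\big[(u-2)^2+2+(2u+6)e^{b-u}\big]<0\qquad(u\ge0).$$

Write $Sg=g'''/g'-\tfrac32(g''/g')^2$. Then $SH<0$ away from $u_c$. For $\Phi=H\circ H$, the chain rule $S\Phi=(SH\circ H)(H')^2+SH$ gives $S\Phi<0$ wherever $\Phi'\ne0$.

*Step 3: Proof of part 1.* Let $H'(z)\ge-1$, and suppose that $x<y$ is a 2-cycle of $H$. Then $x<z<y$. If $z\le u_c$, we would have $y=H(x)<H(z)=z$. Therefore $z>u_c$ and $0<\Phi'(z)\le1$.

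We have $\Phi(u)>u$ for $u$ slightly below $z$. This is clear if $\Phi'(z)<1$. If $H'(z)=-1$, it follows from $\Phi''(z)=0$ and $\Phi'''(z)=S\Phi(z)<0$.

If $x<u_c$, then $H(u_c)>y>u_c$, so $\Phi(u_c)<H(y)=x<u_c$. In that case $\Phi$ has a fixed point in $(u_c,z)$, which is the lower point of another 2-cycle. We may therefore assume that $u_c\le x<z<y$.

Now $H$ maps $(x,y)$ onto itself with negative derivative, so $\Phi'>0$ there. By the mean value theorem, $\Phi'=1$ at a point of $(x,z)$ and at a point of $(z,y)$. Since $\Phi'(z)\le1$, the function $\Phi'$ has a local minimum strictly between these two points. There $\Phi''=0$ and $\Phi'''\ge0$, contradicting $S\Phi<0$.

Thus there is no 2-cycle, and Theorem 1 gives convergence. By (8),

$$|x_{k+1}-\eta Lz|\le\big(\alpha|w'(z)|+o(1)\big)|x_k-\eta Lz|+O(B_k).$$

Together with Lemma 1, this gives the stated rate. By (12), we have $\alpha|w'(z)|<1$ unless $F(z)=0$.

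*Step 4: A null set.* Now let $H'(z)<-1$. Let $N$ be the Borel set of those $Q_0$ for which $G_k(s,a)$ converges and

$$G_k(s,a)>0,\qquad V_k(s)>Q_l\qquad\text{for all }k\ge0.\tag{14}$$

By (8), the limit must be $\eta Lz$.

Take two points of $N$ that differ only in the entry $(s,a)$. Since $a$ is never greedy at $s$, induction shows that their trajectories have the same $V_k$ and the same remaining entries. Their gaps $x_k,x_k'$ therefore evolve under the same maps

$$h_k(x)=V_{k+1}(s)-\mathcal TQ_k(s,a)+\alpha xf(x,V_k(s)).$$

Each $h_k$ is at most two-to-one by Step 1, and $h_k'\to h_{s,a}'$ locally uniformly. For large $k$, the mean value theorem gives $|x_{k+1}-x_{k+1}'|\ge|x_k-x_k'|$. This difference tends to zero, so $x_k=x_k'$ for some $k$.

If the first point is fixed, only countably many values of $x_0'$ are possible. Hence $N$ meets every line parallel to the $(s,a)$-axis in a countable set. By Fubini's theorem, $N$ is null.

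*Step 5: Proof of part 2.* By Lemma 1, (10), and $G_0(s,a)\ge\Delta(s,a)-2D$, condition (14) holds whenever $D$ is small enough. This proves the local statement. For arbitrary $Q_0$, the inequalities in (14) hold for all large $k$. Every initialization for which $Q_k(s,a)$ converges therefore lies in $\bigcup_{K\ge0}\mathcal T_f^{-K}(N)$.

Assume that all $P^\pi$ are invertible. Outside finitely many hyperplanes, $Q$ has a unique greedy policy $\pi$, and $V(s')\ne Q_l$ for every $s'$. Use the local linear coordinates $V(s')$ and $G(s',a')$, for $a'\ne\pi(s')$. The Jacobian of $\mathcal T_f$ is block triangular, with determinant

$$\pm\det(\gamma P^\pi)\prod_{s'}\prod_{a'\ne\pi(s')}\alpha\,w'\!\left(\frac{G(s',a')}{\eta(V(s')-Q_l)}\right).$$

This vanishes only on the hyperplanes $G(s',a')=u_c\eta(V(s')-Q_l)$. Thus $\mathcal T_f$ is a local diffeomorphism outside finitely many hyperplanes, and preimages of null sets are null. The union above is therefore null. ∎

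## Appendix F: Proof of Corollary 1

1\) Define an auxiliary MDP by

$$\tilde r=\lambda r,\qquad\tilde\gamma=1-\lambda+\lambda\gamma,\qquad\tilde\gamma\tilde P(s'|s,a)=(1-\lambda)\mathbb I[s'=s]+\lambda\gamma P(s'|s,a).$$

Its Bellman operator is $(1-\lambda)V+\lambda\mathcal TQ$. It therefore has optimal state values $V^*$ and optimal gaps $\lambda\Delta$.

Put $\tilde\alpha=1-\lambda+\lambda\alpha$ and $\tilde f=(1-\lambda+\lambda\alpha f)/\tilde\alpha$, keeping the original $Q_l$ in $f$. This gate is regular, and the operator (1) for these data is exactly $\mathcal T_{f,\lambda}$. So Theorem 1 applies, with scaled gap map $H_\lambda(u)=(1-\lambda)u+\lambda H(u)$. For $\kappa=\lambda\alpha/(2-\lambda)\le\alpha$, we have

$$u+H_\lambda(u)=\lambda\delta+(2-\lambda)\big(u+\kappa w(u)\big).\tag{15}$$

If $b\le b_*(\kappa)$, then (12) and (13), with $\kappa$ in place of $\alpha$, show that (15) is strictly increasing. The two points of a 2-cycle would give it equal values. So there is no 2-cycle, and the operator is convergent.

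If $b>b_*(\kappa)$, put $u_0=b+\ln(1+\kappa)$ and $\delta=u_0-\alpha w(u_0)$. Then $H_\lambda(u_0)=u_0$ and $H_\lambda'(u_0)<-1$. For small $\epsilon>0$, the points $u_0\pm\epsilon$ form a crossing pair. Step 1 of Appendix B then gives a 2-cycle.

It remains to realize this value of $\delta$. Since $w(u_0)=u_0/(2+\kappa)$ and $b>2$,

$$0<\delta\le\frac{2u_0}{2+\kappa}\le\frac{2b+2\kappa}{2+\kappa}<b<\frac1\eta.$$

Thus $\mathcal M(1,\eta\delta)$ is defined, and the operator is not convergent on it.

2\) Sufficiency follows from part 1 and Theorem 1. For necessity, let $b>b_*(\alpha)$. By (12), the function $u+\alpha w(u)$ has a strict local maximum at

$$u_-<b+\ln(1+\alpha)\le1/\eta.$$

It therefore takes equal values at two points $0<x<y<1/\eta$. These form a 2-cycle of $H$ for $\delta=y-\alpha w(x)\in(0,y)$. On $\mathcal M(1,\eta\delta)$, the cycle $\eta x,\eta y$ lies below the cap in (7), so it persists under $\mathcal T_f^{\rm P}$. ∎

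## Appendix G: Proof of Proposition 1

Here $H(u)=6+0.9u/(1+e^{u-15})$, and $12<u_c<13$. Each arrow below means that $H$ maps the set on its left into the set on its right:

$$\{12.6\}\to[16.39,16.40]\to[8.91,8.95]\to[13.99,14.04]\to[15.13,15.24]\to[12.0,12.4].$$

To check this, note that $H$ is monotone on each of the four intermediate intervals. To within $0.001$, we have $H(12.6)=16.397$, and the values at the endpoints of those intervals are

$$(8.941,\,8.920),\quad(14.001,\,14.036),\quad(15.229,\,15.137),\quad(12.367,\,12.039).$$

Thus $H^5(12.6)<12.6$, while $H^5(0)>0$. So $H^5$ has a fixed point in $(0,12.6)$. The only fixed point of $H$ exceeds $12.6$, because $H(12.6)>12.6$. The point found therefore has least period five.

By Sharkovsky's theorem [14], a continuous self-map of an interval with a point of least period five has points of every least period except possibly three. Equation (6) realizes each of these orbits. ∎
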